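# The Price of Coupling: Cryptographic Barriers for Flow Matching Mutual Information Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching estimates mutual information (MI) by learning a flow from the product of the marginals to the joint distribution. This looks like less work than learning each distribution from Gaussian noise. We show that it can be superpolynomially more. Assuming that continuous learning with errors is hard, we give an explicit $d$-dimensional mixture whose MI tends to zero and whose Gaussian-prior velocity fields are computable in polynomial time. On this mixture, every polynomial-time training procedure reports at least $d^{1-\varepsilon}$ nats with high probability, unless one of a few explicit corrections still lowers its loss. A second family separates the two approaches in the opposite direction. One-way functions suffice for a version of the first separation that covers all polynomial-size networks. Finally, under a bound on posterior covariances, enough Brownian bridge noise makes the direct field computable from the exact Gaussian-prior fields.

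## 1. Introduction

The mutual information of two continuous random vectors is a difference of entropies:

$$\mathsf I(X;Y)=\mathsf h(X)-\mathsf h(X\mid Y)=\mathsf h(X)+\mathsf h(Y)-\mathsf h(X,Y).$$

Generative estimators approach it by learning the distributions involved, usually from a Gaussian prior (Franzese et al., 2024; Wang et al., 2025). Butakov et al. (2025) proposed a shortcut, **FMMI**. It trains one flow matching model (Lipman et al., 2023) to carry the product of the marginals to the joint law, and averages the divergence of the learned field. The motivation is that only the coupling has to be learned.

Their guarantee bounds the error by the distance between the learned field and the exact one. It leaves two questions open. Is the exact field easier to compute than the generative models it replaces? If it is out of reach, what does a well-trained network report?

We answer both under standard cryptographic assumptions. The direct field must separate a weighted sum of two independent data points, and this can be hard even when each point is easy to denoise. The resulting errors have opposite signs in the two directions of time, and FMMI needs them to cancel. A vanishing amount of dependence can destroy the cancellation.

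Our estimates concern *stable* networks: those whose loss cannot be lowered by an inverse polynomial amount using a short list of explicit corrections. The contributions are:

1. Under the continuous learning with errors (CLWE) assumption, stable polynomial-time training misestimates the entropy difference between a Gaussian and a vector with i.i.d. coordinates by order $d\log d$ (Theorem 4.5).
2. Under the same conditions, both variants of FMMI can report $d^{1-\varepsilon}$ nats when the truth is $o(1)$ and the Gaussian-prior estimator has error $o(1)$ (Theorem 5.1). On another family the roles are reversed (Theorem 5.2).
3. If one-way functions exist, the first separation holds on a different family for every stable polynomial-size network, however it was found (Theorem 5.3).
4. When posterior covariances are bounded, bridge noise removes the extra cost of the direct field (Theorem 6.1).

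Section 2 gives the background and Section 3 reviews earlier work. Section 4 treats entropy differences and Section 5 applies the results to MI. Section 6 studies bridge noise, and Section 7 discusses the results. All proofs are in Appendix A.

## 2. Background

**Information Theory.** Logarithms are natural, and $\|x\|_\Sigma^2=x^{\mathsf T}\Sigma^{-1}x$. The letters $G,G'$ denote independent standard Gaussian vectors. The score of a sum of independent vectors is the conditional expectation of the score of either summand. Hence its Fisher information is at most that of either summand.

Let $\xi\sim\mathcal N(0,\Sigma)$ be independent of $W$, and put $Z_\lambda=W+\lambda\xi$. The score of $Z_\lambda$ is $-\Sigma^{-1}\mathbb E[\xi\mid Z_\lambda]/\lambda$, and de Bruijn's identity reads

$$\lambda\frac{\mathrm d}{\mathrm d\lambda}\mathsf h(Z_\lambda)=\mathbb E\,\|\mathbb E[\xi\mid Z_\lambda]\|_\Sigma^2. \tag{1}$$

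**Flow Matching.** For independent endpoints $X_0,X_1$, put $X_t=(1-t)X_0+tX_1$ and $U=X_1-X_0$. Let $T\sim\mathrm U[0,1]$ be independent of everything else. A field $u(x,t)$ may also read a context variable, on which all densities are then conditioned. Its loss and its estimate of the difference of entropies are

$$\mathcal L(u)=\mathbb E\|U-u(X_T,T)\|^2,\qquad \mathrm{DoE}(u)=\mathbb E\operatorname{div}u=-\mathbb E\langle u,\nabla\log p_T(X_T)\rangle .$$

The last expression is the definition when $u$ is not differentiable. This is the value returned with unlimited test data.

Let $\Theta$ be any side variable that includes the context and is independent of $T$. Write

$$v=\mathbb E[U\mid X_T,T,\Theta],\qquad s=\nabla\log p_T(X_T\mid\Theta).$$

The divergence identity of Butakov et al. (2025, Lemma 4.1), applied given $\Theta$, yields

$$\mathrm{DoE}(u)=\mathsf h(X_1\mid\Theta)-\mathsf h(X_0\mid\Theta)+\mathbb E\langle v-u,s\rangle . \tag{2}$$

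It holds when the endpoints have finite second moments and $\mathbb E\|s\|^2<\infty$, by the chain rule for entropy along curves of finite kinetic energy (Ambrosio et al., 2008, Chapter 10).

**Estimators.** We compare three constructions.

- **jFMMI** takes $X_0\sim\mathbb P_X\otimes\mathbb P_Y$ and $X_1\sim\mathbb P_{X,Y}$, and returns $\hat{\mathsf I}=-\mathrm{DoE}(u)$.
- **cFMMI** takes $X_0\sim\mathbb P_X$ and $X_1=X$ with context $Y$, and also returns $-\mathrm{DoE}(u)$.
- The **Gaussian-prior estimator** trains two fields from $\mathcal N(0,\mathrm I)$ to $X$: a field $u$ without context and a field $u'$ with context $Y$. It returns $\mathrm{DoE}(u)-\mathrm{DoE}(u')$.

**Computation.** Asymptotic statements refer to a security parameter $n$. A *network* is an arbitrary circuit, and we ignore exponentially small rounding errors. A *trainer* is a randomized polynomial-time algorithm that receives the parameters of the distribution and returns a network. In particular, it can draw polynomially many samples. A quantity is *negligible* if it is $n^{-\omega(1)}$.

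**Assumption 2.1** (CLWE). Let $m=m(n)$ and $\gamma=\gamma(n)\ge2\sqrt n$ be polynomially bounded. Take independently a matrix $A\in\mathbb R^{m\times n}$ with standard Gaussian entries, a uniform unit vector $\omega$, and $e\sim\mathcal N(0,n^{-2}\mathrm I_m)$. Then no polynomial-size circuit distinguishes $(A,\ \gamma A\omega+e\bmod1)$ from $(A,\ \mathrm U[0,1)^m)$ with non-negligible advantage.

Bruna et al. (2021) derive this hardness from the worst-case quantum hardness of approximating lattice problems within polynomial factors.

## 3. Related Works

**Statistical limits.** McAllester and Stratos (2020) show that distribution-free lower confidence bounds on MI grow at most logarithmically with the sample size. Li (2026) gives finite-sample guarantees for MI estimation with triangular transport maps. Balakrishnan (2026) proves sample complexity lower bounds for learning any valid transport map. Our obstruction is of a different kind, since it persists when the trainer knows the distribution exactly.

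**Computational limits.** Gaussian denoising can be a computational bottleneck (Ghio et al., 2024; Montanari and Vu, 2025), and Song (2024) derives hardness of score estimation from CLWE. The closest result is that of Gupta et al. (2024): if one-way functions exist, posterior sampling can be hard although unconditional scores are easy. The masked seed in Theorem 5.3 follows their idea. Xu et al. (2020) study information measures under computational constraints.

**Relation to our approach.** Several tools are borrowed. The link between excess denoising risk and entropy goes back to mismatched estimation (Verdú, 2010) and the Maxwell construction in coding theory (Méasson et al., 2008). Our stability condition adapts the post-processing viewpoint of Błasiok et al. (2024). Theorem 6.1 uses a Gaussian decoupling in the manner of Bauerschmidt and Bodineau (2019) and Bruna and Han (2024). To our knowledge, the separations between MI estimators are new. They concern the number an estimator returns, which hardness of the field alone does not determine.

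## 4. Core Method

A network can be given any desired divergence, including the right one. A lower bound must therefore use the fact that the network was trained. We use a weak form of this fact.

**Definition 4.1.** A *correction* is a map $\psi(x,t,y)$, possibly reading the context, that turns a field $u$ into $\psi(x,t,u(x,t))$. A field is *$\eta$-stable* under a list of corrections if none of them lowers its loss by more than $\eta$.

In our theorems, *stable* refers to $\eta=n^{-C}$ and a list of $O(1)$ polynomial-time corrections of the kinds in the next two lemmas. The proofs specify the list, and neither it nor $\eta$ depends on the trainer.

The exact field is stable under every list, while an unstable output can be improved in polynomial time. Stability is also attainable from any starting network. First clip outputs to a ball of polynomial radius that contains $U$ with overwhelming probability, so that losses can be estimated by sampling. Then apply a clipped correction whenever it gains more than $\eta/2$. This stops after polynomially many rounds.

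The first lemma controls the error wherever a good field is available.

**Lemma 4.2** (Comparison). Let $w$ be a field and $0\preceq C\preceq\mathrm I$ a matrix weight, both functions of the network's input. Let $\Pi$ project onto the range of $C$, and let $C^+$ be the pseudoinverse. If $u$ is $\eta$-stable under $y\mapsto y+C(w-y)$, then

$$|\mathbb E\langle\Pi(v-u),s\rangle|^2\le\mathbb E\langle s,C^+s\rangle\,\big(\mathbb E\langle v-w,C(v-w)\rangle+\eta\big).$$

The second shows that the error has a definite sign when one endpoint is Gaussian. We will therefore not need to know the time at which denoising becomes hard.

**Lemma 4.3** (Gaussian endpoint). Let $X_0=W$, $X_1=\xi\sim\mathcal N(0,\Sigma)$, $\mathcal T\subset[\delta,1-\delta]$ and $\eta\le1$. Suppose that $u$ is $\eta$-stable under

$$y\mapsto0\qquad\text{and}\qquad y\mapsto y\pm\sqrt\eta\,\mathbf 1_{\mathcal T}(t)\,\Sigma^{-1}\frac{x+(1-t)y}{t}.$$

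Put $\hat\xi=X_t+(1-t)u(X_t,t)$. Then

$$\mathbb E[\langle v-u,s\rangle;\,T\in\mathcal T]=-\int_{\mathcal T}\mathbb E\|\hat\xi-\mathbb E[\xi\mid X_t]\|_\Sigma^2\,\frac{\mathrm dt}{t(1-t)}+O(M\sqrt\eta),$$

where $M=1+\delta^{-2}\|\Sigma^{-1}\|^2(1+\mathbb E\|X_0\|^2+\mathbb E\|X_1\|^2)$.

With $\lambda=t/(1-t)$, the measure in this integral is $\mathrm d\lambda/\lambda$. For a possibly randomized denoiser $\varphi$, we therefore define

$$\mathrm{Gap}_\Lambda(\varphi)=\int_\Lambda\mathbb E\|\varphi(Z_\lambda,\lambda)-\mathbb E[\xi\mid Z_\lambda]\|_\Sigma^2\,\frac{\mathrm d\lambda}{\lambda}.$$

**A hard pair.** Fix an integer $r\ge6$, and put $m=n^r$ and $\sigma=1/n$. Let $R$ be a power of two of sufficiently large polynomial size. Draw $A$ as in Assumption 2.1 and make it public. Define

$$W=K+\sigma G',\quad K\sim\mathrm U\{0,\dots,R-1\}^m,\qquad \xi\sim\mathcal N(0,\Sigma),\quad\Sigma=AA^{\mathsf T}+\sigma^2\mathrm I. \tag{3}$$

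One law has i.i.d. coordinates and the other is Gaussian. Probabilities in the statements below are over $A$ and the trainer's randomness.

**Lemma 4.4.** Under Assumption 2.1, a denoiser $\varphi$ produced by any trainer satisfies $\mathrm{Gap}_{[4,n]}(\varphi)\ge m\log n-O(m)$ with probability $1-o(1)$.

**Theorem 4.5** (Entropy differences). Under Assumption 2.1, take $X_0=W$ and $X_1=\xi$ from (3). For every trainer, with probability $1-o(1)$, its output $u$ is either unstable or satisfies

$$\mathrm{DoE}(u)\le\mathsf h(\xi)-\mathsf h(W)-m\log n+O(m).$$

If the endpoints are exchanged, the error has the opposite sign.

A short key removes this barrier. Let $B$ be the string of binary digits of $K_1,\dots,K_{n^2}$. It is uniform and has length $\ell=O(n^2\log n)$.

**Lemma 4.6.** Take $X_0=\xi$ and $X_1=W$, with context $\Theta=B$. With probability $1-o(1)$ over $A$, there is a field $w$, computable in polynomial time from $A$, such that for all $t\in(0,1)$,

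$$\mathbb E[\|v-w\|^2\mid T=t]=O\!\left(\frac{\sigma^2m}{n\,t^2(1-t)^2}\right),\qquad\mathbb E[\|s\|^2\mid T=t]\le\frac{2m}{\sigma^2}.$$

## 5. Mutual Information

In MI estimation the endpoints cannot be chosen freely, because they share their marginals. We place both members of the hard pair inside one marginal.

Take independent $(W,B)$, $\xi$ and $a\sim\mathrm{Bernoulli}(p)$. Let $N,N'$ have independent coordinates with density $\delta^{-1}\cos^2(\pi x/2\delta)$ on $[-\delta,\delta]$, where $\delta$ is a small inverse polynomial. Set

$$V=\begin{cases}W,&a=1,\\ \xi,&a=0,\end{cases}\qquad X=(V,\ a+N),\qquad Y=B+N'. \tag{4}$$

We call $V$ the *payload* and the remaining coordinates *tags*. The tags determine $a$ and $B$, so

$$\mathsf I(X;Y)=p\,\mathsf I(W;B)\le p\,\ell\log2. \tag{5}$$

The total dimension is $d=m(1+o(1))$.

**Theorem 5.1** (The direct flow fails). Under Assumption 2.1, let $(X,Y)$ be given by (3) and (4), with $n^{-3}\le p\le1/2$.

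1. $\mathsf I(X;Y)=O(p\,n^2\log n)$.
2. The joint density, the marginal densities and both exact Gaussian-prior fields are computable in polynomial time. With stable networks, the Gaussian-prior estimator has error $o(1)$.
3. For jFMMI and for cFMMI, the output of every trainer is, with probability $1-o(1)$, either unstable or such that
$$\hat{\mathsf I}\ge\tfrac13\,p\,m\log n.$$

Taking $p=n^{-3}$ and $r>3/\varepsilon$ gives $\mathsf I(X;Y)\to0$ and $\hat{\mathsf I}\ge d^{1-\varepsilon}$. Taking $p=1/2$ gives an error of order at least $d\log d$.

To see the mechanism, note that the payload travels from $W$ to $\xi$ with probability $p(1-p)$, and from $\xi$ to $W$ with the same probability. Without the key, both trips incur large errors, of opposite signs. The variable $Y$ supplies the key of the final point but says nothing about the initial one. Thus one error disappears and the other remains.

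The direct flow can also avoid a barrier that the Gaussian prior meets.

**Theorem 5.2** (The Gaussian prior fails). Under Assumption 2.1, take $X=\Sigma^{-1/2}W$ and $Y=B+N'$, so that $\mathsf I(X;Y)=O(n^2\log n)$.

1. The exact jFMMI and cFMMI fields are computable in polynomial time. With stable networks, both estimators have error $o(1)$.
2. For every trainer of the Gaussian-prior estimator, with probability $1-o(1)$, either one of its fields is unstable or the estimate is at least $\frac12m\log n$.

This second separation depends on the coordinates of $X$, and whitening $X$ removes it.

The results so far restrict the training time. A less elementary payload lets us restrict only the size of the network.

**Theorem 5.3** (All polynomial-size networks). Suppose that one-way functions secure against polynomial-size circuits exist. For each $\varepsilon>0$, there is a polynomial-time samplable family $(X,Y)$ of total dimension $d$ such that:

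1. $\mathsf I(X;Y)\to0$;
2. with stable networks, the Gaussian-prior estimator has error $o(1)$;
3. every stable polynomial-size family of networks gives $\hat{\mathsf I}\ge d^{1-\varepsilon}$ for all large $n$, in both jFMMI and cFMMI.

This covers exact global minimizers for most size budgets. Suppose that a correction adds at most $S_0$ gates, and minimize the loss at budgets $S,S+S_0,S+2S_0,\dots$. Each unstable minimizer forces the next minimum down by $\eta$, so at most $\mathcal L(0)/\eta$ of them are unstable.

## 6. Bridge Noise

The divergence identity does not require a straight path. Consider the stochastic interpolant (Albergo et al., 2023)

$$\tilde X_t=(1-t)X_0+tX_1+\gamma\sqrt{t(1-t)}\,G .$$

With $\mu_i=\mathbb E[X_i\mid\tilde X_t=z]$, its velocity is

$$\mu_1-\mu_0+\frac{1-2t}{2t(1-t)}\big(z-(1-t)\mu_0-t\mu_1\big).$$

Let $D_i(y,\tau)=\mathbb E[X_i\mid X_i+\sqrt\tau G=y]$. Up to an explicit affine change, $D_i$ is the Gaussian-prior field of $X_i$.

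**Theorem 6.1.** Suppose that $\operatorname{Cov}(X_i\mid X_i+\sqrt\tau G=y)\preceq\chi\mathrm I$ for both endpoints and all $y,\tau$. Let $\gamma^2\ge4\chi$. For any $z$ and $t\in(0,1)$, the means $\mu_0,\mu_1$ can be computed to root mean square error $\varepsilon$ from exact evaluations of $D_0,D_1$. The cost is polynomial in $d$, $\gamma/\varepsilon$ and

$$\log\big(2+\|D_1(z,\gamma^2(1-t))-D_0(z,\gamma^2t)\|/\gamma\big).$$

The pair (3) satisfies the hypothesis with $\chi=\max(\|\Sigma\|,R^2+\sigma^2)$. Bridge noise of polynomial size therefore makes its field tractable.

## 7. Discussion

Learning only the coupling is not always cheaper than learning the distributions. Under CLWE, neither the direct path nor the standard Gaussian path dominates the other. The direct path can also report large spurious dependence while no efficient correction on our list improves its loss. Theorem 4.5 is relevant beyond MI, since interpolants are also used to estimate entropy differences directly (Rauscher, 2026).

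**Limitations.** The separations are conditional and asymptotic. They use constructed distributions with a polynomial range of scales, and they make no claim about typical benchmarks. They concern independently coupled endpoints and stable networks. Theorem 6.1 assumes exact denoisers, and we do not claim that its noise level is the smallest possible.

## A. Complete Proofs

Constants may depend on $r$. We fix the payload parameters first, then $\delta$, then $\eta$. Each is a sufficiently large or small power of $n$ given the earlier choices.

Let $A_I$ consist of the first $n^2$ rows of $A$. For (3), we work on the event

$$\|A\|_F^2\le2mn,\qquad A_I^{\mathsf T}A_I\succeq\tfrac12n^2\,\mathrm I, \tag{6}$$

which has probability $1-o(1)$ by standard Gaussian matrix bounds.

*Proof of Lemma 4.2.* Diagonalizing $C$ and using convexity in each coordinate gives

$$\|U-u-C(w-u)\|^2\le\langle U-u,(\mathrm I-C)(U-u)\rangle+\langle U-w,C(U-w)\rangle .$$

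Stability implies $\mathbb E\langle U-u,C(U-u)\rangle\le\mathbb E\langle U-w,C(U-w)\rangle+\eta$. Subtract $\mathbb E\langle U-v,C(U-v)\rangle$ from both sides. Since $u,w,C$ are functions of $(X_T,T,\Theta)$, this leaves

$$\mathbb E\langle v-u,C(v-u)\rangle\le\mathbb E\langle v-w,C(v-w)\rangle+\eta .$$

The Cauchy–Schwarz inequality finishes the proof. □

Two special cases recur. Consider a block of coordinates whose Fisher information is at most $J$ at every time, and on which $\mathbb E\|U\|^2\le M$. Suppose that $J,M$ are polynomially bounded, and let $C$ be the projection onto the block times the indicator of a region of inputs.

- **Exact case.** If $v$ is computable in polynomial time on the region, take $w=v$. The contribution to (2) is at most $\sqrt{J\eta}=o(1)$ in absolute value.
- **Short case.** If the region is a set of times of length $O(\delta)$, take $w=0$. The contribution is $O(\delta\sqrt{JM})+o(1)$.

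*Proof of Lemma 4.3.* Put $\xi^*=\mathbb E[\xi\mid X_t]$. Since $U=(\xi-X_t)/(1-t)$, we have

$$v-u=\frac{\xi^*-\hat\xi}{1-t},\qquad s=-\frac{\Sigma^{-1}\xi^*}{t}.$$

Let $f=\mathbf 1_{\mathcal T}(t)\Sigma^{-1}\hat\xi/t$. On $\mathcal T$,

$$\langle v-u,s\rangle=-\frac{\|\xi^*-\hat\xi\|_\Sigma^2}{t(1-t)}-\langle v-u,f\rangle .$$

Now $\mathcal L(u+\theta f)=\mathcal L(u)-2\theta\,\mathbb E\langle v-u,f\rangle+\theta^2\mathbb E\|f\|^2$. Stability at $\theta=\pm\sqrt\eta$ gives

$$|\mathbb E\langle v-u,f\rangle|\le\tfrac12\sqrt\eta\,(1+\mathbb E\|f\|^2).$$

Stability under $y\mapsto0$ gives $\mathbb E\|u\|^2\le4\mathbb E\|U\|^2+2$, so $1+\mathbb E\|f\|^2=O(M)$. □

The same proof applies to a block of coordinates on an event determined both by $(T,\Theta)$ and by the network's input. One multiplies $f$ by the indicator of that event.

*Proof of Lemma 4.4.* Write $F(\lambda)=\mathsf h(Z_\lambda)$ and $\xi=AS+\sigma G$, with $S\sim\mathcal N(0,\mathrm I_n)$.

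*Step 1: the true entropy rises.* The density of $K_j+G_j$ is at most $2/R$. Since $n\sigma=1$ and independent summands increase entropy, $F(n)\ge m\log(R/2)$. By (6),

$$F(4)\le m\log R+\mathsf h\big(\mathcal N(0,17\sigma^2\mathrm I+16AA^{\mathsf T})\big)\le m\log R-m\log n+O(m).$$

Thus $F(n)-F(4)\ge m\log n-O(m)$.

*Step 2: reduction to a correlation.* Let $\bar\varphi=\varphi\,\mathbf 1\{\|\varphi\|_\Sigma\le m\}$. When $\|\varphi\|_\Sigma>m$,

$$\|\varphi\|_\Sigma^2-2\langle\varphi,\Sigma^{-1}\xi\rangle\ge-\|\xi\|_\Sigma^2\,\mathbf 1\{\|\xi\|_\Sigma>m/2\},$$

and the right side has negligible mean. Expanding the square in the gap and using (1) gives

$$\mathrm{Gap}_{[4,n]}(\varphi)\ge F(n)-F(4)-2\rho-o(1),\qquad\rho=\int_4^n\mathbb E\langle\bar\varphi,\Sigma^{-1}\xi\rangle\frac{\mathrm d\lambda}\lambda .$$

The score of $Z_\lambda$ also equals $-\mathbb E[G'\mid Z_\lambda]/\sigma$. Hence $\rho$ is the mean, given $A$ and the network, of

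$$Q=\frac{n-4}{\sigma}\langle\bar\varphi(Z_\lambda,\lambda),G'\rangle,\qquad\lambda\sim\mathrm U[4,n].$$

Set $Q=0$ when (6) fails. Then $|Q|\le P\|G'\|$. Here and below, $P$ denotes a polynomial in $n$ that depends neither on $R$ nor on the trainer.

*Step 3: the correlation is small.* We have $\mathbb E\rho^2=\mathbb E[QQ']$, where $Q'$ is an independent copy of $Q$ given $A$ and the network. A distinguisher that knows $A$ can run the trainer and sample $Q'$ itself.

It simulates $Q$ from its challenge as follows. Condition on $\lambda$ and $\|S\|$. Except with negligible probability, $\gamma=\lambda\|S\|$ lies in $[2\sqrt n,2n^{3/2}]$. Adding Gaussian noise of variance $(\lambda^2-1)\sigma^2$ to a CLWE challenge, modulo one, produces $z=\lambda\xi\bmod1$. The distinguisher uses $K'+z+\sigma G'$ in place of $Z_\lambda$, where $K'$ is a fresh copy of $K$.

Given $\xi$, the total variation distance between $K'+z$ and $K+\lambda\xi$ is at most $\sum_j(\lambda|\xi_j|+1)/R$. The simulation therefore changes $\mathbb E[QQ']$ by at most $P/\sqrt R$.

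By Assumption 2.1, making the challenge uniform changes the mean negligibly. Indeed, the statistic can be truncated at a polynomial level at negligible cost and converted into an acceptance probability. The most advantageous values of $\lambda$ and $\|S\|$ can be fixed in the circuit.

With a uniform challenge, the input of $\bar\varphi$ is $\mathrm U[0,R)^m+\sigma G'$. Each coordinate of its score has $L^1$ norm at most $2/R$. The conditional mean of $Q$ is then at most $P/R$ in absolute value.

Altogether, $\mathbb E\rho^2\le P/\sqrt R+o(1)=o(1)$ for a large enough polynomial $R$. Markov's inequality gives $|\rho|\le1$ with probability $1-o(1)$, and Steps 1 and 2 finish the proof. □

*Proof of Theorem 4.5.* Use (2). Times outside $[\delta,1-\delta]$ contribute $o(1)$ by the short case. On $[\delta,1-\delta]$, apply Lemma 4.3. Its integrand is nonnegative, so we may keep only $\lambda\in[4,n]$ and apply Lemma 4.4. The map $u(x,t)\mapsto-u(x,1-t)$ exchanges the endpoints, preserves the loss and reverses the sign of $\mathrm{DoE}$. □

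*Proof of Lemma 4.6.* The vector $X_t$ contains independent isotropic Gaussian noise of variance $\sigma^2(t^2+(1-t)^2)\ge\sigma^2/2$. This proves the score bound.

Put $\lambda=(1-t)/t$ and $\nu^2=\sigma^2(1+\lambda^2)\le\sigma^2/t^2$. Then

$$Z=X_t/t=K+\lambda AS+e,\qquad e\sim\mathcal N(0,\nu^2\mathrm I).$$

The key reveals $K_I$. Estimate $\lambda S$ by $\hat S=(A_I^{\mathsf T}A_I)^{-1}A_I^{\mathsf T}(Z_I-K_I)$. For $j\notin I$, the residual $Z_j-A_j\hat S$ equals $W_j+\lambda\sigma G_j$ plus independent Gaussian noise of variance $\kappa_j\nu^2$, where

$$\kappa_j=A_j(A_I^{\mathsf T}A_I)^{-1}A_j^{\mathsf T},\qquad\sum_j\kappa_j\le\frac{4m}n\quad\text{by (6)}.$$

Let $\hat W_j$ be the posterior mean of $W_j$ given this residual. It is a ratio of sums of $R$ terms. For $j\in I$, put $\hat W_j=K_j$.

We compare $\hat W$ with the oracle $W^\circ=\mathbb E[W\mid Z,B,S]$. For $j\notin I$, the oracle is the posterior mean given $W_j+\lambda\sigma G_j$. Thus $\mathbb E(\hat W_j-W_j^\circ)^2$ is the increase in minimum mean square error caused by the extra noise.

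The derivative of that error in the noise variance $\tau$ is $\mathbb E[\operatorname{Var}(W_j\mid W_j+\sqrt\tau G_j)^2]/\tau^2$ (Guo et al., 2011). This is at most $\mathbb EG_j^4=3$ by Jensen's inequality. So the increase is at most $3\kappa_j\nu^2$. For $j\in I$, we have $\mathbb E(\hat W_j-W_j^\circ)^2\le\sigma^2$. By Jensen's inequality again,

$$\mathbb E\|\hat W-\mathbb E[W\mid Z,B]\|^2\le\mathbb E\|\hat W-W^\circ\|^2\le\nu^2(n^2+12m/n).$$

Since $U=(W-X_t)/(1-t)$, the field $w=(\hat W-X_t)/(1-t)$ satisfies the claim. □

The next lemma serves both Theorem 5.1 and Theorem 5.3. In (4), let $a_0,a_1$ be the labels of the two endpoints. Let $\Theta$ contain these labels, the keys encoded in the tags or context, and the context itself. Let $\mathcal T$ be the set of times at distance more than $2\delta$ from $\{0,\frac12,1\}$. Write $\Delta_{ij}$ for the contribution to $\mathbb E\langle v-u,s\rangle$ of the payload coordinates on the event $\{(a_0,a_1)=(i,j),\ T\in\mathcal T\}$.

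**Lemma A.1.** In (4), let $(W,B)$ be any pair with $B\in\{0,1\}^\ell$ uniform. Suppose that $\mathbb E\|W\|^2$, $\|\Sigma\|$, $\|\Sigma^{-1}\|$ and the Fisher information of $W$ given $B$ are polynomially bounded. For a stable network $u$, in either variant of FMMI,

$$\hat{\mathsf I}\ge\mathsf I(X;Y)+p(1-p)\,\mathrm{Gap}_\Lambda(\varphi_u)-|\Delta_{01}|-|\Delta_{11}|-O(\ell).$$

Here $\varphi_u$ is a randomized denoiser computable from $u$ in polynomial time, and $\Lambda$ is any interval with $\lambda/(1+\lambda)\in\mathcal T$ for all $\lambda\in\Lambda$.

*Proof.* Given $\Theta$, the payload and the tags are independent, and the tag entropies are the same at both endpoints. The initial payload is independent of every key in $\Theta$. Therefore

$$\mathsf h(X_1\mid\Theta)-\mathsf h(X_0\mid\Theta)=-p\,\mathsf I(W;B).$$

By (2) and (5), $\hat{\mathsf I}=\mathsf I(X;Y)-\mathbb E\langle v-u,s\rangle$.

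On the complement of $\mathcal T$, use the short case on each block. The payload contributes $o(1)$. For the tags, $J=O(\ell/\delta^2)$ and $M=O(\ell)$, so they contribute $O(\ell)$.

For $t\in\mathcal T$, each interpolated tag lies within $\delta$ of one of $0,t,1-t,1$. These points are more than $2\delta$ apart, so rounding recovers $\Theta$ exactly. The velocity of each tag is then a ratio of one-dimensional integrals. The payload velocity for labels $(0,0)$ is affine. Both contribute $o(1)$ by the exact case.

For labels $(1,0)$, the payload moves from $W$ to $\xi$, and the other inputs are independent of both. Define $\varphi_u$ by sampling those inputs and forming $\hat\xi$ as in Lemma 4.3. That lemma gives

$$\Delta_{10}\le-p(1-p)\,\mathrm{Gap}_\Lambda(\varphi_u)+o(1).$$

Adding the contributions proves the claim. □

*Proof of Theorem 5.1.* Part 1 is (5).

For part 2, condition on $a$. If $a=0$, the law is a Gaussian with independent tags. If $a=1$, it is a product of blocks, each consisting of one coordinate $W_j$ and any tags that encode $K_j$. Each block is a mixture of $R$ product laws.

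This structure survives marginalizing, conditioning on $Y$, and adding independent Gaussian noise to each coordinate. All the required densities and posterior means therefore follow from Gaussian formulas, sums of $R$ terms and one-dimensional integrals. The exact case gives error $o(1)$.

For part 3, apply Lemma A.1 with $\Lambda=[4,n]$. For labels $(1,1)$, the payload problem splits over coordinates, with at most $R^2$ integer pairs in each. The exact case gives $\Delta_{11}=o(1)$.

For labels $(0,1)$, apply Lemma 4.2 with the field of Lemma 4.6 and weight $t(1-t)$ on the payload. Since $\int_{\mathcal T}\mathrm dt/(t(1-t))=O(\log n)$,

$$|\Delta_{01}|=O\big(p\,m\,n^{-1/2}\log n\big)+o(1).$$

Lemma 4.4 now gives, with probability $1-o(1)$,

$$\hat{\mathsf I}\ge p(1-p)\big(m\log n-O(m)\big)-o(pm)-O(n^2\log n).$$

Since $p\le1/2$ and $pm\ge n^3$, this is at least $\frac13pm\log n$ for large $n$. □

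*Proof of Theorem 5.2.* Conditional expectations commute with invertible linear changes of coordinates. In the coordinates $(W,Y)$, both endpoints of either FMMI variant split over the same blocks, with at most $R^3$ joint integer states per block. The exact case proves part 1.

The two Gaussian-prior problems are the images under $\Sigma^{-1/2}$ of the flows from $\xi$ to $W$, without and with the key. The gap is invariant under this change of coordinates. The proof of Theorem 4.5 therefore shows that the unconditional field overestimates its entropy difference by at least $m\log n-O(m)$.

For the conditional field, use the short case outside $[\delta,1-\delta]$. Inside, use the transformed field of Lemma 4.6 with $C=t(1-t)\Sigma/\|\Sigma\|$. Scores transform by $\Sigma^{1/2}$ and velocities by $\Sigma^{-1/2}$, so Lemma 4.2 again gives error $O(mn^{-1/2}\log n)$. Subtracting proves part 2. □

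*Proof of Theorem 5.3.* Take $m=n^r$ with $r>\max(6,3/\varepsilon)$, and $p=n^{-2}$. One-way functions yield a polynomial-time generator $g:\{0,1\}^n\to\{\pm1\}^m$ whose output polynomial-size circuits cannot distinguish from uniform (Håstad et al., 1999).

Let $B$ be a uniform seed, and choose sufficiently large polynomials $L$ and $L'/L$. Use (4) with

$$W=\Big(LB+\tfrac LnG,\ \ g(B)+G'\Big),\qquad\Sigma=\operatorname{diag}(L'^2\,\mathrm I_n,\ \mathrm I_m).$$

We call the two blocks the *head* and the *body*. By (5), $\mathsf I(X;Y)\le(\log2)/n$, which is part 1.

*Part 3.* Let $F(\lambda)=\mathsf h(Z_\lambda)$. Conditioning on $B$ gives

$$F(4)-F(2)\ge\frac m2\log\frac{17}5-n\log2 .$$

Let $F_0(\lambda)$ be the entropy of a uniform sign plus $\mathcal N(0,1+\lambda^2)$ noise. Let $i(\lambda)=F_0(\lambda)-\frac12\log(2\pi e(1+\lambda^2))$ be the MI of that scalar channel. It is strictly decreasing.

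Consider the risk of a polynomial-size denoiser on the body, for $\lambda\in[2,4]$. We change it in three steps.

- Projecting its output onto the ball of radius $m$ raises the risk by at most a negligible amount.
- Deleting $LB$ from the observed head changes the joint law of the observation and the body of $\xi$ by at most $\sqrt nL/L'$ in total variation. This changes the risk by $o(1)$.
- Replacing $g(B)$ by uniform signs then changes the risk negligibly, by pseudorandomness.

In the last model, (1) shows that the risk is at least $m(1-\lambda F_0'(\lambda))$. The true Bayes risk over both blocks, in the norm $\|\cdot\|_\Sigma$, is $m+n-\lambda F'(\lambda)$. Integrating the difference gives

$$\mathrm{Gap}_{[2,4]}\ge m\,(i(2)-i(4))-O(n).$$

For labels $(0,1)$, both payloads are Gaussian given the key, so $\Delta_{01}=o(1)$ by the exact case.

For labels $(1,1)$, apply Lemma 4.2 with $w=0$ separately on each block. On the body, the Fisher information and $\mathbb E\|U\|^2$ are $O(m)$. On the head they are $O(n^3/L^2)$ and $O(nL^2)$. Thus $|\Delta_{11}|=O(p^2m)+o(1)$.

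Lemma A.1 gives $\hat{\mathsf I}\ge c\,m/n^2$ for a constant $c>0$. This exceeds $d^{1-\varepsilon}$ for large $n$.

*Part 2.* Given $Y$, the law of $X$ has two explicit components, so the exact case applies to the conditional field.

For the unconditional field, observe $Z=X+\lambda G$ with fresh noise $G$. We construct a polynomial-time predictor $\hat G$ with $\mathbb E\|\hat G-\mathbb E[G\mid Z]\|^2\le d^{-2}$. All predictors are projected onto the ball of radius $d$, at negligible cost.

Suppose first that $\lambda\le L/n$. Comparing the norm of the head with $2L\sqrt n$ identifies $a$, and when $a=1$ rounding the head identifies $B$. Both fail with negligible probability. Use the explicit posterior mean given these values.

Suppose next that $\lambda>L/n$. Let $X^\circ$ be $X$ with $g(B)$ replaced by zero. Its posterior means are explicit, since it is a mixture of two product laws. We can write $Z=X^\circ+\lambda G^\circ$, where $G^\circ$ is $G$ shifted by a vector that is independent of $G$ and has norm at most $n\sqrt m/L$.

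The law of $(Z,G^\circ)$ is within $n\sqrt m/L$ in total variation of that of $(X^\circ+\lambda G,G)$. Every projected predictor therefore has the same risk in the two models, up to $\mathrm{poly}(d)/\sqrt L$. The optimal predictor for $X^\circ$ has excess risk at most $d^{-2}$ when $L$ is large enough.

On the Gaussian-prior path, $\lambda=(1-t)/t$. The field $w=(X_t-\hat G)/t$ satisfies $\mathbb E\|v-w\|^2\le d^{-2}t^{-2}$, while $\mathbb E\|s\|^2\le d(1-t)^{-2}$. Choose an inverse polynomial $\delta'$, before $\eta$, so that times outside $[\delta',1-\delta']$ contribute $o(1)$ by the short case. Inside, Lemma 4.2 with weight $\delta't/(1-t)$ gives error $O(d^{-1/2}\log n)+o(1)=o(1)$. □

*Proof of Theorem 6.1.* Split the noise between the endpoints:

$$Y_0=X_0+\gamma\sqrt t\,G,\qquad Y_1=X_1+\gamma\sqrt{1-t}\,G'.$$

Jointly with $X_0,X_1$, the vector $(1-t)Y_0+tY_1$ has the law of $\tilde X_t$. Given that it equals $z$, write $Y_0=z-tH$ and $Y_1=z+(1-t)H$.

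The conditional density $e^{-\Phi}$ of $H$ is proportional to the product of the densities of $Y_0$ and $Y_1$ at these points. The score formula gives

$$\nabla\Phi(H)=\frac{H+D_0(Y_0,\gamma^2t)-D_1(Y_1,\gamma^2(1-t))}{\gamma^2}.$$

The Jacobian of $D_i(\cdot,\tau)$ is the posterior covariance $C_i$ divided by $\tau$. Hence

$$\nabla^2\Phi=\frac{\mathrm I}{\gamma^2}-\frac{C_0+C_1}{\gamma^4},\qquad\frac{\mathrm I}{2\gamma^2}\preceq\nabla^2\Phi\preceq\frac{\mathrm I}{\gamma^2}.$$

Gradient descent from zero comes within $\gamma$ of the minimizer in the stated logarithmic number of steps. From there, the unadjusted Langevin algorithm samples $e^{-\Phi}$ to Wasserstein-2 error $\varepsilon$ in $\mathrm{poly}(d,\gamma/\varepsilon)$ gradient evaluations (Durmus and Moulines, 2019).

Finally, $\mu_0$ and $\mu_1$ are the means under this law of $D_0(Y_0,\gamma^2t)$ and $D_1(Y_1,\gamma^2(1-t))$. Both are $\frac14$-Lipschitz functions of $H$, and $\operatorname{Cov}H\preceq2\gamma^2\mathrm I$ by the Brascamp–Lieb inequality. Averaging $O(1+d\gamma^2/\varepsilon^2)$ independent runs gives the required accuracy. □
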